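# An Optimal Bloom Filter Replacement from Nearly Empty Buckets

Claude

*Autonomous unpublished manuscript*

## Abstract

Pagh, Pagh and Rao showed that a word RAM can maintain a multiset of at most $n$ words of $w$ bits, with $n$ given in advance and false positive rate $\epsilon$, in $(1+o(1))\,n\log(1/\epsilon)+O(n+w)$ bits. Lookups take worst case constant time, and insertions and deletions take amortized expected constant time. We give a simpler proof of this theorem:

- No succinct dictionary is assumed. The only data structure we import is an ordinary linear-space hash table.
- The analysis uses only pairwise independent hashing and Markov's inequality.
- One placement rule and one analysis cover every $\epsilon$.

The idea is to keep hash buckets nearly empty, and to store them so that unused capacity costs almost nothing.

## 1 Introduction

A *filter* answers membership queries about a collection of at most $n$ elements. It must accept every member, and may accept a given nonmember with probability at most $\epsilon$. Over a large universe this requires about $n\log(1/\epsilon)$ bits [9], with logarithms to base 2. Bloom's filter [7] exceeds this bound by a constant factor, makes $\log(1/\epsilon)$ probes, and cannot delete.

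Pagh, Pagh and Rao [18] removed all of these drawbacks by hashing the elements to short fingerprints and storing the multiset of fingerprints exactly. The hard part is to store that multiset succinctly. Their proof and the closest later one, due to Bercea and Even [4] (see also [3]), have three sources of complexity between them:

1. **A succinct dictionary as a subroutine.** The proof in [18] runs about $\log n$ copies of the dictionary of Raman and Rao [19]. For small $\epsilon$, the proof in [4] calls on backyard cuckoo hashing [1].

2. **Nearly full buckets.** For the remaining $\epsilon$, [4] uses buckets of fixed size, which must be almost full on average. Bounding their overflow takes Chernoff bounds, highly independent hash functions, and almost independent permutations.

3. **Separate structures for multiplicities.** These are redundant counters spread over the dictionaries in [18], and counter dictionaries with their own overflow analysis in [4].

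The later work also achieves things that we do not attempt. Updates in [4] take constant time with high probability, over polynomially many operations on a universe of polynomial size. Sharper space bounds for restricted ranges of $\epsilon$ follow from the hash tables of Bender et al. [2] and the entropy-encoded arrays of Blelloch et al. [6], both of which are substantial constructions.

We avoid all three sources of complexity. Suppose that keys have $W$ bits. We give each bucket a capacity at least $\sqrt W$ times its average load, and store it as a short string of variable length. By Markov's inequality, a key finds its bucket full with probability at most $1/\sqrt W$. With two independent tries the probability is at most $1/W$, so we can afford $O(W)$ bits for each key that fails twice. Since buckets occupy space according to their contents, we can also rehash by simply moving the keys from old buckets to new ones.

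We use the standard RAM with multiplication, division, random words and word length $w\ge\log n$. Space is the length of the memory prefix in use. As usual, the operations are chosen independently of the random choices, and a constant number of integer parameters depending only on $n$, $\epsilon$ and $w$ are regarded as given.

**Theorem 1.1.** *Let $n\ge1$ and $1\le\ell\le w$ be given integers, and put $W=\lceil\log n\rceil+\ell$. A multiset of at most $n$ keys from $\{0,1\}^W$, counted with multiplicity, can be maintained in*
$$n\ell+O\big(n\ell/W^{1/5}+n+w\big)$$
*bits at all times. The multiplicity of a key is found in worst case constant time. Insertions and deletions take amortized expected constant time.*

This is the counterpart of [18, Theorem 1.1] for a capacity $n$ fixed in advance. It yields the main result of that paper [18, Theorem 1.2] in full.

**Theorem 1.2.** *Given $n\ge1$ and $0<\epsilon<1$, there is a data structure with explicit hash functions for a multiset $M$ of at most $n$ elements of $\{0,1\}^w$, with the following properties.*

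- *Insertions and deletions take amortized expected constant time. Deleted elements are assumed to be in $M$.*
- *A lookup takes worst case constant time. It accepts every $x\in M$, and accepts any given $x\notin M$ with probability at most $\epsilon$.*
- *The space never exceeds $(1+o(1))\,n\log(1/\epsilon)+O(n+w)$ bits. The $o(1)$ term is $O((\log(n/\epsilon))^{-1/5})$.*

We use two textbook results without proof.

**Fact A** (Dietzfelbinger [11]). *For independent uniform $\alpha,\beta\in\{0,\dots,2^{a+b}-1\}$, the function $x\mapsto\lfloor((\alpha x+\beta)\bmod 2^{a+b})/2^a\rfloor$ maps any two distinct $a$-bit strings to independent uniform $b$-bit strings.*

For $a+b=O(w)$, such a function is drawn and evaluated in constant time.

**Fact B** (dynamic perfect hashing [12]). *For $W=O(w)$, a dictionary of at most $s$ keys of $W$ bits, each with $O(W)$ bits of data, can be kept in $O(sW)$ bits. Lookups take worst case constant time, $t$ updates starting from the empty dictionary take expected time $O(t)$, and the contents can be listed in time $O(s)$.*

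Fact B needs only universal hashing, which Fact A supplies.

The individual devices in our proof are known. Trying several tables in turn goes back to Broder and Karlin [8]. Quotienting by a hashed shift, and sending rare failures to a wasteful dictionary, appear in [10, 1]. Table lookup on small buckets is used in [1], and variable-length counts with separate treatment of frequent keys in [4]. Quotienting is combined with variable-length storage by Blandford and Blelloch [5], who lose a constant factor in space, and in the practical tables of [16]. Our contribution is to combine these devices at very low load, where the analysis becomes elementary.

Section 2 derives Theorem 1.2 from Theorem 1.1. Section 3 shows how to store buckets, and Section 4 uses them to prove Theorem 1.1.

## 2 From filters to exact multisets

This reduction is due to Carter et al. [9], and its multiset form to [18].

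Let $\ell=\lceil\log(1/\epsilon)\rceil$, and suppose first that $\ell\le w$. Draw $h:\{0,1\}^w\to\{0,1\}^W$ from Fact A, once and for all, and keep the multiset $h(M)$ using Theorem 1.1. To insert or delete $x$, insert or delete one copy of $h(x)$. A lookup accepts $x$ if $h(x)$ is present. Members are always accepted, and by the union bound a nonmember is accepted with probability at most $n/2^W\le\epsilon$.

The function $h$ takes $O(w)$ bits. Since $\ell<\log(1/\epsilon)+1$ and $W\ge\log(n/\epsilon)$, the space is as claimed.

If $\ell>w$, replace $\ell$ by $w$ and let $h$ pad its argument with zeros. There are then no errors, and the space bound of Theorem 1.1 only decreases. Thus Theorem 1.1 implies Theorem 1.2.

## 3 Buckets in packed memory

We may assume that $W$ exceeds a suitable constant, since otherwise $n$ is bounded too and a list suffices. Define the bucket capacity $k$, the table size $m$ and the overhead $R$ by
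$$k=\lceil W^{3/4}/\ell\rceil,\qquad m=\text{the least power of two with } mk\ge n\sqrt W,\qquad R=n+m\log W+W.$$

If $k=1$, then $m\ge n\sqrt W\ge2n$. If $k\ge2$, then $\ell<W^{3/4}$, and hence
$$k\ell\le2W^{3/4},\qquad n\ge2^{W/2},\qquad m\ge W^4.\tag{1}$$
In both cases $m\ge2$, so minimality gives $m<2n\sqrt W/k\le2n\ell/W^{1/4}$. It follows that $m<2^W$ and
$$R=O\big(n\ell/W^{1/5}+n+w\big).$$
It is therefore enough to use $n\ell+O(R)$ bits and a constant number of working registers.

We first need an array of strings of varying length. The next lemma is essentially that of Jansson, Sadakane and Sung [15, Theorem 6]. We include a proof, using the standard method of grouping records by length (see [17] and [6, Lemma 3.2]).

**Lemma 3.1.** *Consider an array of $4m$ bit strings, initially empty, each of length at most $2W$, whose total length never exceeds a given $S$. Suppose that $m\ge W^4$, or that all nonempty strings have one fixed length. Then the array can be kept in $S+O(R)$ bits and set up in time $O(R/W)$, and any string can be read or replaced in worst case constant time.*

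*Proof.* Divide the positions into groups of $4W^4$, the last possibly smaller. For each group and each positive length, keep a stack of records, one for each string of that length in the group. A record consists of the string and its position within the group. A directory gives, for each position, the length of its string and the index of its record in the stack. The records and the directory take $S+O(m\log W)$ bits.

To read a string, follow the directory. To replace it, overwrite its record (if any) with the top record of the same stack, and pop. Then push the new record (if any) on the stack for its length. At most two directory entries change.

It remains to lay out the stacks. If $m<W^4$, there is one group and one length, and we store the single stack contiguously.

Otherwise, regard each stack as a bit string and cut it into pages of $W^3$ bits, taken from a common pool. Released pages go on a free list and are reused before any fresh page is taken. A stack has $O(W^5)$ bits, so it needs a height counter and a table of $O(W^2)$ page numbers, each of $O(W)$ bits. A record meets at most two pages, so access, push and pop take constant time. The table and one partly used page cost $O(W^3)$ bits per stack. There are $2W\lceil m/W^4\rceil=O(m/W^3)$ stacks, so this adds $O(m)$ bits.

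Only the directory, the heights and two pool pointers need initial values, and these occupy $O(R)$ bits. ∎

A *bucket* is a set of at most $k$ *entries* $(r,c)$ with distinct values of $r$, where $0\le r<2^W/m$ and $1\le c\le W$. We call $c$ the *count*. The bucket operations are to find, add or remove the entry for a given $r$, to report the number of entries, and to return the $j$th entry in order of $r$.

**Lemma 3.2.** *A collection of $4m$ buckets, initially empty, whose counts always sum to at most $n$, can be kept in $n\ell+O(R)$ bits and set up in time $O(R/W)$. Every bucket operation takes worst case constant time.*

*Proof.* We encode each bucket as a string and apply Lemma 3.1. An empty bucket is the empty string. Since $2^W<2n\cdot2^\ell$, every entry satisfies
$$r/2^\ell<2n/m\le k.\tag{2}$$

If $k=1$, write $r$ and $c-1$ in binary, in exactly $\ell+\lceil\log W\rceil$ bits. As $n\le m$, the total length is at most $n\ell+O(m\log W)$. The operations are immediate.

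If $k\ge2$, list the entries in increasing order of $r$. For each entry, let $\delta$ be the difference between $r$ and the preceding value, with $\delta=r$ for the first entry. Write:

- $\lfloor\delta/2^\ell\rfloor$ zeros, a one, and the low $\ell$ bits of $\delta$ (Golomb's code [14]);
- $\lfloor\log c\rfloor$ zeros and then $c$ in binary (Elias's code [13]).

The differences in a bucket add up to its largest $r$. So by (2), the initial zeros of its Golomb codes number less than $2n/m\le k$. Apart from these zeros, an entry takes $\ell+2+2\lfloor\log c\rfloor\le\ell+2c$ bits. The total length of all buckets is therefore at most
$$n\ell+2n+4m\cdot 2n/m=n\ell+10n.$$

By (1), a single bucket takes at most $k(\ell+3+2\log W)=O(W^{3/4}\log W)=o(\log n)$ bits. By (2), the arguments of an operation also take $o(\log n)$ bits. We can thus tabulate the result of every operation on every possible bucket. The tables take $n^{o(1)}$ bits and $n^{o(1)}$ time to build, which is $O(n/W)$ by (1). ∎

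## 4 From buckets to dynamic multisets

We use $2m$ of the buckets as two tables of $m$ buckets each. The other $2m$ stay empty until a rebuild. We also keep a dictionary $D$ from Fact B, which maps keys to multiplicities.

Split a key as $x=(q,r)$, where $q$ consists of its first $\log m$ bits. Draw independent functions $g_1,g_2$ from Fact A with $\log m$ output bits. The bucket of $x$ in table $i$ is
$$b_i(x)=q\oplus g_i(r),$$
where $\oplus$ is bitwise exclusive or. The bucket number and $r$ determine $x$ in constant time, since $q=b_i(x)\oplus g_i(r)$.

**Operations.** A key $x$ of multiplicity $c\ge1$ is stored in exactly one location. To *place* it:

1. If $c>W$, put $(x,c)$ in $D$.
2. Otherwise, add $(r,c)$ to the first of the two buckets of $x$ that has fewer than $k$ entries.
3. If both buckets are full, put $(x,c)$ in $D$. We call this a *spill*.

A query inspects the two buckets and $D$, in worst case constant time. An update finds and removes the key if it is present, adjusts its multiplicity, and places it again if the result is positive.

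**Rebuilding.** Let $T=2(n+m)$ and $d=\lceil2T/W\rceil$. We count all spills made with the current pair $(g_1,g_2)$. When an update brings this number above $d$, we rebuild in two steps. Both go through the stored keys in the same order, first bucket by bucket and then through $D$.

- *Rehearse.* Draw a new pair of functions. Simulate placing all keys into two empty tables, recording only the $2m$ bucket sizes and the number of spills. Repeat until a pair causes at most $d$ spills.
- *Move.* Take each key out of its old bucket, if it has one, and place it using the new pair, the spare buckets and a new dictionary. Then discard the old dictionary. The old buckets, now empty, become the spare ones.

The move makes the same decisions as the last rehearsal, so the new pair starts with at most $d$ spills counted against it.

**Space.** No key is ever in two buckets, even during a move. Hence Lemma 3.2 applies throughout, and the buckets take $n\ell+O(R)$ bits. A dictionary contains at most $n/W$ keys placed by rule 1 and at most $d+1$ spilled keys. It therefore takes $O(n+dW)=O(R)$ bits, and we reserve room for two dictionaries. The rehearsal takes $O(m\log W+W)$ bits, and the hash functions take $O(W)$. The total is $n\ell+O(R)$, whatever the random choices.

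**Time.** Everything rests on the following estimate.

**Lemma 4.1.** *Fix a key $x$ and a set $X$ of at most $n$ other keys. The probability that, for both $i=1$ and $i=2$, at least $k$ keys $y\in X$ have $b_i(y)=b_i(x)$ is at most $1/W$.*

*Proof.* Distinct keys with the same $r$ never share a bucket. Keys with different $r$ share a bucket in table $i$ with probability $1/m$. By Markov's inequality, the event for one table has probability at most $n/(mk)\le1/\sqrt W$. The two tables are independent. ∎

Fix a sequence of $t$ updates. Consider a moment at which a pair is drawn, and condition on the past. Imagine that this pair is accepted and never replaced. It then serves at most $n$ placements in the move, followed by at most one for each remaining update. For each of these placements, the key and the set of other keys in the multiset do not depend on the pair. So Lemma 4.1 bounds the probability of a spill by $1/W$, and Markov's inequality gives
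$$\Pr[\text{more than $d$ spills in the first $j$ placements}]\le\frac{j}{Wd}\le\frac{j}{2T}.\tag{3}$$
(If there are fewer than $j$ placements, count them all.)

Call the pair *good* if it has at most $d$ spills in its first $T$ placements. By (3), each draw is good with probability at least $1/2$, whatever the past. The expected number of draws is therefore at most twice the expected number of good draws. A good pair passes its rehearsal and survives the next $T-n\ge T/2$ updates, so there are at most $1+2t/T$ good draws. Thus, given that a first rebuild occurs, the expected number of draws in all rebuilds is at most $2+4t/T$.

The initial pair starts with an empty multiset. By (3) with $j=t$, a first rebuild occurs with probability at most $t/(2T)$. The expected number of rehearsals is thus at most
$$\min\{1,\,t/(2T)\}\cdot(2+4t/T)\le5t/T.$$

A rehearsal, together with the move that may follow it, takes $O(T)$ steps if a dictionary update counts as one step. The expected number of steps for the whole sequence is therefore $O(t)$. The updates made to each dictionary do not depend on its own random choices, so by Fact B the expected time is $O(t)$ as well.

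Finally, we must pay for the $O(R/W)$ set-up time of Lemma 3.2, even if $t$ is small. For the first $\lceil R/W\rceil$ updates, keep the multiset in a dictionary from Fact B alone, using $O(R)$ bits. Then set up the structure above and insert the contents of that dictionary one copy at a time. The cost is constant per update already made. This completes the proof of Theorem 1.1, and hence of Theorem 1.2. ∎

## 5 Conclusion

We have proved the theorem of Pagh, Pagh and Rao using two tables of nearly empty buckets and a small ordinary dictionary. Storing buckets at their actual length serves two purposes. It allows a load so low that Markov's inequality controls the overflow, and it lets old and new tables coexist during a rebuild.

As in the original theorem, the capacity $n$ is fixed and the update bound is amortized and expected. It would be interesting to find an equally elementary proof that gives constant update time with high probability, as in [4].
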